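\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\head}[1]{\bigskip\noindent\textsl{#1}\\}
\newcommand{\pf}{\smallskip\textit{Proof}\\}

\begin{document}

\title{An end-corrected PGSOR method and the minimax error of real positive definite solves for a class of complex symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be symmetric positive definite and $T$ symmetric positive semidefinite, and let $\mu_{\min}<\mu_{\max}$ be the extreme eigenvalues of $W^{-1}T$. We modify three half-steps of the preconditioned GSOR (PGSOR) method for $(W+iT)u=b$. After $k\ge2$ real solves, the relative error in an energy norm is at most $\sin\phi\,\tan^{k-2}(\phi/2)$, where $2\phi=\arctan\mu_{\max}-\arctan\mu_{\min}$. At equal cost, this improves on the worst-case error of optimally tuned PGSOR by a factor larger than $k/2$. When the dimension is large enough and $\re b$, $\im b$ are linearly independent, we prove that this number is the exact minimax error over all deterministic algorithms that use $k$ real solves with adaptively chosen positive definite combinations of $W$ and $T$, and a bounded number of products with $W$ and $T$. In particular, no such algorithm improves the asymptotic factor of PGSOR uniformly in the data and the dimension.
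\end{abstract}

\noindent\textbf{Keywords:} complex symmetric systems; PGSOR method; real arithmetic; minimax error; lower bounds

\section{INTRODUCTION}

We are concerned with the complex symmetric system
\begin{equation}\label{sys}
Au\equiv(W+iT)u=b,\qquad u,b\in\mathbb C^n,
\end{equation}
in which $W\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD) and $T\in\mathbb R^{n\times n}$ is symmetric positive semidefinite. Damped vibration problems, diffusion in the frequency domain and implicit time stepping all lead to such systems. Many iterative methods reduce (\ref{sys}) to a sequence of systems with a real right-hand side and an SPD matrix $\beta_1W+\beta_2T$. We call each of these a \emph{solve}, and we measure cost by the number of solves.

Salkuyeh et al.\ \cite{GSOR} applied block relaxation to the real form of (\ref{sys}), which gives the generalized successive overrelaxation (GSOR) method. Hezari et al.\ \cite{PGSOR} first multiplied (\ref{sys}) by $\omega-i$. The resulting PGSOR method needs two solves with $\omega W+T$ per iteration. They found the best $\omega$ and the best relaxation parameter $\alpha$. In terms of
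\begin{equation}\label{phi}
\phi=\tfrac12(\arctan\mu_{\max}-\arctan\mu_{\min}),\qquad \gamma=\tan(\phi/2),
\end{equation}
where $\mu_{\min}$ and $\mu_{\max}$ are the extreme eigenvalues of $W^{-1}T$, their optimal convergence factor is $\gamma^2<(\sqrt2-1)^2\approx0.172$.

Numerous other methods are built from the same operations. The real valued method of Axelsson and Kucherov \cite{AK} and the PRESB preconditioner (see \cite{AKa}) lead to real spectra whose end points have ratio at most $2$. Extrapolation of PRESB gives the factor $1/3$ \cite{LZW}, and Chebyshev acceleration gives $0.172$ once more \cite{LZ}. The accelerated GSOR method \cite{AGSOR} has two relaxation parameters, and the schemes in \cite{TTSCSP,CRI} alternate between two combinations of $W$ and $T$. Freund's methods for shifted symmetric matrices \cite{F90,F92} work with real basis vectors when the initial residual is real, and their error bounds come from the extremal polynomials of Freund and Ruscheweyh \cite{FR}. Combined with the scaling of \cite{PGSOR}, these polynomials give the relative error bound $\gamma^{k-2}\tan\phi$ after $k$ solves (Example 3.3). This is the best guarantee that we can derive from earlier work when only $\mu_{\min}$ and $\mu_{\max}$ are known.

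These results optimize within a fixed family of iterations. Here we optimize over all deterministic algorithms that use solves and products with $W$ and $T$. We prove that, for every $k\ge2$, the smallest worst-case relative error attainable with $k$ solves is exactly
\begin{equation}\label{value}
\gamma^{k-2}\sin\phi .
\end{equation}
The error is measured in the energy norm of the optimal PGSOR matrix $\omega^*W+T$. For $k\geq3$ the value (\ref{value}) is attained by changing the first two half-steps and the last half-step of PGSOR. The lower bound allows a new SPD combination in every solve, chosen from all earlier answers, and up to $n-2k-6$ products. It assumes that $\re b$ and $\im b$ are linearly independent. The gain in the worst-case bound is a factor larger than $k/2$ over PGSOR and a factor $1/\cos\phi$ over the bound just quoted. The base $\gamma$ is unchanged, and the lower bound shows that it cannot be reduced in this model.

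Some of the ideas we use have a history. Sheldon \cite{Sh} and Golub and Varga \cite{GV} reduced error norms of SOR by varying its parameter, and the formula in Lemma 2.1 is modelled on the polynomials of \cite{FR}. Constructing the matrix while the algorithm runs is the resisting oracle technique; see Nemirovsky \cite{Nem}, and see \cite{DEM,Sha} for recent lower bounds against randomized algorithms. Those works count matrix--vector products, and do not treat solves with adaptively chosen matrices. The links in (\ref{link}) below are a form of the impedance preserving elements used for absorbing boundary conditions \cite{GL}.

For a positive semidefinite $G$ we write $\|z\|_G=(z^HGz)^{1/2}$. Subspaces are subspaces of $\mathbb R^n$, and $\perp$ refers to the Euclidean inner product.

Section 2 presents the method, its error bound and the matching lower bound. Section 3 compares it with earlier methods through worked examples, and Section 4 contains concluding remarks.

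\section{THE END-CORRECTED PGSOR ITERATIVE METHOD}

We begin with the result to be strengthened. We assume $\mu_{\min}<\mu_{\max}$, since otherwise $A$ is a multiple of $W$.

\head{Theorem 2.1 \textup{(\cite[Theorem 2.4]{PGSOR})}}
The spectral radius of the PGSOR iteration matrix is smallest for
\[
\omega^*=\frac{1-\mu_{\min}\mu_{\max}+\sqrt{(1+\mu_{\min}^2)(1+\mu_{\max}^2)}}{\mu_{\min}+\mu_{\max}},
\qquad
\alpha^*=\frac{2}{1+\sqrt{1+\xi^2}},
\]
where $\xi=(1-\omega^*\mu_{\min})/(\omega^*+\mu_{\min})$, and it then equals $1-\alpha^*$.

\bigskip
Let $\psi=\frac12(\arctan\mu_{\max}+\arctan\mu_{\min})$. The addition formulas give $\omega^*=\cot\psi$ and $\xi=\tan\phi$. Multiplication by $e^{-i\psi}$ turns (\ref{sys}) into
\begin{equation}\label{rot}
\tilde Au\equiv(M+iN)u=\tilde b\equiv p+iq,\qquad p,q\in\mathbb R^n,
\end{equation}
where
\[
M=W\cos\psi+T\sin\psi=(\omega^*W+T)\sin\psi,\qquad N=T\cos\psi-W\sin\psi .
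\]
An eigenvalue $\tan\theta$ of $W^{-1}T$ becomes the eigenvalue $\tan(\theta-\psi)$ of $M^{-1}N$.

We study (\ref{rot}) for any $\phi\in(0,\pi/2)$. We put $c=\cos\phi$, $s=\sin\phi$, $\xi=\tan\phi$, $\gamma=\tan(\phi/2)$ and $\alpha^*=2c/(1+c)$, so that
\begin{equation}\label{ids}
1-c=s\gamma,\qquad s=(1+c)\gamma=\frac{2\gamma}{1+\gamma^2},\qquad \alpha^*=1-\gamma^2,\qquad \alpha^*\xi=2\gamma .
\end{equation}
Let $\mathcal C_n(\phi)$ be the set of $n\times n$ matrices $M+iN$ such that $M$ is SPD, $N$ is real symmetric, and the extreme eigenvalues of $M^{-1}N$ are $\pm\xi$.

\head{Remark 2.1}
Fix $0\le\mu_{\min}<\mu_{\max}$. Then $\phi<\pi/4$, and $A\mapsto e^{-i\psi}A$ is a bijection from the matrices (\ref{sys}) with these extreme eigenvalues onto $\mathcal C_n(\phi)$. To see that it is onto, reduce $M$ and $N$ by a congruence to $I$ and $\operatorname{diag}(\tan\delta_j)$ with $|\delta_j|\le\phi$. Then $W$ and $T$ become diagonal, with entries $\cos(\psi+\delta_j)/\cos\delta_j>0$ and $\sin(\psi+\delta_j)/\cos\delta_j\ge0$.

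\bigskip
\noindent\textbf{The end-corrected PGSOR (EPGSOR) method.} Given $k\ge3$, compute
\begin{equation}\label{start}
x=c^2M^{-1}p,\qquad y=M^{-1}(cq-Nx).
\end{equation}
For $j=3,\dots,k$ perform the half-step
\begin{equation}\label{half}
\begin{cases}
x\leftarrow(1-\alpha_j)x+\alpha_jM^{-1}(p+Ny),& j\text{ odd},\\
y\leftarrow(1-\alpha_j)y+\alpha_jM^{-1}(q-Nx),& j\text{ even},
\end{cases}
\end{equation}
with $\alpha_j=\alpha^*$ for $j<k$ and $\alpha_k=c$. Return $\hat u_k=x+iy$. For $k=2$, return $\hat u_2=c^2M^{-1}\tilde b$.

\bigskip
The method uses $k$ solves with the single matrix $M$ and at most $k-1$ products with $N$. The half-steps with parameter $\alpha^*$ are those of optimal PGSOR. The number $k$ need not be fixed in advance: if $u_j$ denotes the iterate after $j$ solves when $\alpha^*$ is used throughout (\ref{half}), then $\hat u_k=(u_k+\gamma^2u_{k-1})/(1+\gamma^2)$ for $k\ge3$.

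\head{Lemma 2.1}
Let $n=1$, $M=1$ and $N=\lambda\in[-\xi,\xi]$. Then, for every $k\ge2$,
\[
|\tilde b-(1+i\lambda)\hat u_k|\le s\gamma^{k-2}|\tilde b| .
\]

\pf
For $k=2$ the residual is $(s^2-ic^2\lambda)\tilde b$, and $s^4+c^4\xi^2=s^2$. Let $k\ge3$. Write $\lambda=\xi\cos\theta$ and define
\[
\chi_j=q\cos j\theta+sp\sin\theta\sin j\theta .
\]
These real numbers satisfy $\chi_{j+1}=2\chi_j\cos\theta-\chi_{j-1}$. We claim that the residual of $u_j$ is
\begin{equation}\label{res}
r_j=s(-i\gamma)^{j-2}(\chi_{j-1}+i\gamma\chi_{j-2}),\qquad j\ge2 .
\end{equation}
By (\ref{start}) and $c\lambda=s\cos\theta$,
\[
\re r_2=(s^2-c^2\lambda^2)p+c\lambda q=s\chi_1,\qquad \im r_2=(1-c)q=s\gamma\chi_0 ,
\]
which is (\ref{res}) for $j=2$. Suppose that (\ref{res}) holds for $j-1$. Half-step $j$ with parameter $\alpha$ adds $\alpha\re r_{j-1}$ to the iterate if $j$ is odd, and $i\alpha\im r_{j-1}$ if $j$ is even. In both cases the increment is $\alpha s(-i\gamma)^{j-3}\chi_{j-2}$. The new residual is therefore
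\begin{equation}\label{step}
s(-i\gamma)^{j-3}\big[(1-\alpha)\chi_{j-2}+i(\gamma\chi_{j-3}-\alpha\xi\chi_{j-2}\cos\theta)\big].
\end{equation}
For $\alpha=\alpha^*$, (\ref{ids}) and the recurrence reduce the bracket to $\gamma^2\chi_{j-2}-i\gamma\chi_{j-1}$. This proves (\ref{res}).

Now take $j=k$ and $\alpha=c$. Let $R^2=q^2+s^2p^2\sin^2\theta\le|\tilde b|^2$. There is a real $\delta$ such that $\chi_{k-2}=R\cos\delta$ and $\chi_{k-3}=R\cos(\delta-\theta)$. Since $1-c=s\gamma$ and $c\xi=(1+c)\gamma$, the bracket in (\ref{step}) equals
\[
\gamma R\big[s\cos\delta+i(\sin\delta\sin\theta-c\cos\delta\cos\theta)\big].
\]
Its modulus is at most $\gamma|\tilde b|$, because
\[
s^2\cos^2\delta+(\sin\delta\sin\theta-c\cos\delta\cos\theta)^2+(\sin\delta\cos\theta+c\cos\delta\sin\theta)^2=1. \qquad\Box
\]

\head{Theorem 2.2}
Let $0<\phi<\pi/2$. Let $M$ be SPD and $N$ real symmetric, with the eigenvalues of $M^{-1}N$ in $[-\xi,\xi]$. Let $G$ be any SPD real linear combination of $M$ and $N$. Then, for all $\tilde b$ and all $k\ge2$,
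\[
\|u-\hat u_k\|_G\le s\gamma^{k-2}\|u\|_G,\qquad
\|\tilde b-\tilde A\hat u_k\|_{G^{-1}}\le s\gamma^{k-2}\|\tilde b\|_{G^{-1}} .
\]
If $M$ and $N$ commute, both inequalities also hold in the Euclidean norm.

\pf
Choose a real $X$ such that $X^TMX=I$ and $X^TNX$ is diagonal. In the unknown $X^{-1}u$, with right-hand side $X^T\tilde b$, the system and the method split into $n$ scalar problems of the kind in Lemma 2.1. In a scalar problem, division by $|1+i\lambda|$ turns the bound for the residual into the same relative bound for the error. The matrix $D=X^TGX$ is diagonal and $G^{-1}=XD^{-1}X^T$. Hence both assertions follow by summing squares with positive weights. If $M$ and $N$ commute, $X$ can be chosen with orthogonal columns, and the argument applies to $G=I$. \qquad$\Box$

\bigskip
We turn to the lower bound. A \emph{$(k,\ell)$-algorithm} is given $n$, $\phi$ and $\tilde b$. It learns about $\tilde A\in\mathcal C_n(\phi)$ through the following calls, made in any order:
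\begin{itemize}
\item at most $\ell$ \emph{products}, each returning $Mz$ and $Nz$ for a chosen $z\in\mathbb R^n$;
\item at most $k$ \emph{solves}, each returning $(\beta_1M+\beta_2N)^{-1}v$ for a chosen $v\in\mathbb R^n$ and chosen real numbers with $\beta_1>|\beta_2|\xi$.
\end{itemize}
The last condition says precisely that $\beta_1M+\beta_2N$ is SPD. Each call, and the output $\hat u\in\mathbb C^n$, may be an arbitrary function of the earlier answers. In particular, the output need not lie in the span of the computed vectors.

It is convenient to write
\[
M=c(P+Q),\qquad N=s(Q-P),\qquad \tilde A=e^{-i\phi}P+e^{i\phi}Q .
\]
Since $\xi M-N=2sP$ and $\xi M+N=2sQ$, we have $\tilde A\in\mathcal C_n(\phi)$ if and only if $P$ and $Q$ are positive semidefinite and singular and $P+Q$ is SPD. Up to a positive factor, the matrix of a solve is
\[
C_t=tP+t^{-1}Q,\qquad t>0 .
\]

Assume that $p$ and $q$ are linearly independent, and fix $\eta\in(0,1)$. We build $P$ and $Q$ while the algorithm runs. We also keep a subspace $\mathcal V$, on which $P$ and $Q$ will no longer change, and a vector $g\in\mathbb C^n$. At the start $P=Q=0$, $\mathcal V=\{0\}$ and $g=\tilde b$. At each stage, put
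\[
\mathcal F=\operatorname{span}\{\re g,\im g\},\qquad \mathcal U=\ran M+\mathcal F .
\]
Either $\dim\mathcal F=2$, or $g$ will be real and nonzero. We shall maintain the properties
\begin{equation}\label{inv}
M\text{ is positive definite on }\mathcal V,\qquad \mathcal F\perp\mathcal V,\qquad \dim\mathcal U=\dim\mathcal V+\dim\mathcal F .
\end{equation}
The first gives $\mathbb R^n=M\mathcal V\oplus\mathcal V^\perp$. The other two then give $\mathcal U=M\mathcal V\oplus\mathcal F$, and hence
\begin{equation}\label{inv2}
\mathcal U\cap\mathcal V^\perp=\mathcal F,\qquad \mathcal U+\mathcal V^\perp=\mathbb R^n .
\end{equation}

A \emph{move} adds to $P$ and $Q$ positive semidefinite matrices that vanish on $\mathcal V$, adjoins one vector $z$ to $\mathcal V$, and replaces $g$ by a vector $g'$. There are three kinds.

A \emph{neutral move} uses a real vector $h\in\mathcal V^\perp$. It adds $hh^T/(2c)$ to both $P$ and $Q$, and so adds $hh^T$ to $M$ and to $\tilde A$. The vector $g'$ satisfies
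\begin{equation}\label{neutral}
g=\tau g'+\varepsilon h,\qquad |\tau|^2+|\varepsilon|^2=1,\qquad |\varepsilon|\le\eta .
\end{equation}
The other two kinds require $g$ to be real. They use a number $t>0$ and a real vector $g'\in\mathcal V^\perp\setminus\mathcal U$. An \emph{ordinary link} adds to $P$ and $Q$, respectively,
\begin{equation}\label{link}
\frac1{2t}(g-g')(g-g')^T\qquad\text{and}\qquad\frac t2(g+g')(g+g')^T .
\end{equation}
A \emph{final link} adds to $P$ and $Q$, respectively,
\begin{equation}\label{final}
\frac c2(w-g)(w-g)^T\quad\text{and}\quad\frac c2(w+g)(w+g)^T,\qquad w=g'+dg,\quad d=\frac{t^2-1}{t^2+1}.
\end{equation}
Either link adds to $C_t$ a matrix of the form $\kappa gg^T+\kappa'g'g'^T$ with $\kappa,\kappa'>0$. For (\ref{final}), the mixed terms cancel because $t(d-1)+t^{-1}(d+1)=0$.

\head{Lemma 2.2}
As long as $\mathcal U\ne\mathbb R^n$, each call can be answered with at most one move, in such a way that (\ref{inv}) is preserved. The answer is correct for the updated $P$ and $Q$, and the updated $\mathcal V$ contains the argument of the product or the answer to the solve.

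\pf
\textbf{Case I:} a product with $z$. If $z\in\mathcal V$, no move is needed. Otherwise $\mathcal V^\perp$ is not contained in $z^\perp$, and by (\ref{inv2}) it is not contained in $\mathcal U$. So there is $h\in\mathcal V^\perp\setminus\mathcal U$ with $h^Tz\neq0$. Scale $h$ so that $\varepsilon=g^Tz/h^Tz$ has modulus at most $\eta$, and make the neutral move with $\tau=\sqrt{1-|\varepsilon|^2}$. Then $g'^Tz=0$. If $g$ is real, so are $\varepsilon$ and $g'$. As $h\notin\mathcal F$, the dimension of $\mathcal F$ is unchanged.

Consider next a solve with matrix $C_t$ and right-hand side $v$. The current $C_t$ has the same kernel as $M$, so it is positive definite on $\mathcal V$. Thus there is $z_0\in\mathcal V$ with $v-C_tz_0\perp\mathcal V$. If this difference is zero, we answer $z_0$ without a move. Otherwise we replace $v$ by the difference, find $z$ such that the updated $C_t$ maps $z$ to $v$, and answer $z_0+z$. We may therefore assume $0\ne v\in\mathcal V^\perp$.

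\textbf{Case II:} $v\notin\mathcal F$. By (\ref{inv2}), $v\notin\mathcal U$. Make the neutral move with $h=v$, $\varepsilon=0$ and $\tau=1$, and take $z\in\mathcal U^\perp$ with $v^Tz=2c/(t+t^{-1})$.

\textbf{Case III:} $v\in\mathcal F$ and $\dim\mathcal F=2$. Choose $\nu\in\mathbb C$ with $|\nu|=1$ such that $\im(\bar\nu g)$ is parallel to $v$. Make the neutral move with
\[
h=\frac{\im(\bar\nu g)}{\eta},\quad g'=\frac{\re(\bar\nu g)}{\sqrt{1-\eta^2}},\quad \varepsilon=i\nu\eta,\quad \tau=\nu\sqrt{1-\eta^2}.
\]
All earlier moves were neutral, so the old $M$ has rank at most $\dim\mathcal V$. By (\ref{inv}), the sum $\ran M+\mathcal F$ was therefore direct. Hence some $z$ is orthogonal to the old $\ran M$ and to $g'$, but not to $h$. A multiple of this $z$ has the required property. From now on $g$ is real.

\textbf{Case IV:} $v\in\mathcal F$ and $g$ is real. By scaling, let $v=g$. Make a link of either kind with the parameter $t$ of the solve. With the old $C_t$, the matrix $C_t+\kappa gg^T$ has range $\mathcal U$ and kernel $\mathcal U^\perp$. So $(C_t+\kappa gg^T)z=g$ has a solution. Since $g'\notin\mathcal U$, we can add a vector of $\mathcal U^\perp$ to $z$ to obtain $g'^Tz=0$. Then the updated $C_t$ maps $z$ to $g$.

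It remains to check (\ref{inv}). In every case $g'$ is orthogonal to the old $\mathcal V$ and to $z$. In Case I, definiteness on the enlarged space follows from $h\perp\mathcal V$ and $h^Tz\ne0$. In Cases II--IV the updated, positive semidefinite $C_t$ satisfies $0\neq C_tz\perp\mathcal V$. Hence $z^TC_tz>0$ and $z$ is $C_t$-orthogonal to $\mathcal V$, which gives both $z\notin\mathcal V$ and definiteness. In Cases I, II and IV, $\dim\mathcal U$ grows by one and $\dim\mathcal F$ is unchanged. In Case III, $\mathcal U$ is unchanged and $\dim\mathcal F$ drops by one. \qquad$\Box$

\bigskip
Now let $k\ge2$, $L=2k+\ell+2$ and $n\ge L+4$. We run a given $(k,\ell)$-algorithm against Lemma 2.2. Call a solve \emph{active} if it falls under Case III or IV. The first active solve falls under Case III. We use ordinary links for the active solves numbered $2,\dots,k-1$, and a final link for the $k$th.

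When the algorithm has returned $\hat u$, we append solves with $t=1$ and $0\ne v\in\mathcal F$ until exactly $k$ solves have been active. We then append products with $\re\hat u$ and $\im\hat u$. Only products follow the final link. There are at most $L$ moves in all, so $\dim\mathcal U\le L+2\le n-2$ throughout, and Lemma 2.2 always applies.

From the final link onwards $g\in\ran M$, and so $\mathcal U=\ran M$. By (\ref{inv2}), the last $\mathcal U$ has a complement with a basis $f_1,\dots,f_m\in\mathcal V^\perp$, where $m\ge2$. Add $f_1f_1^T$ to $P$ and $\sum_{j\ge2}f_jf_j^T$ to $Q$. Now $P$ and $Q$ are singular and $P+Q$ is SPD, so $\tilde A\in\mathcal C_n(\phi)$. Every addition vanished on the space $\mathcal V$ of its time. All the answers are therefore correct for this $\tilde A$, and the algorithm, when run on it, returns $\hat u$.

Number the moves $1,2,\dots$, and let move $J$ be the final link. Quantities belonging to move $j$ carry the index $j$. In particular, $g_j$ is the vector $g$ after move $j$, and $g_0=\tilde b$.

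\head{Lemma 2.3}
For the matrix just constructed, the solution $u$ of (\ref{rot}) satisfies $\|u\|_M=1$, $h_j^Tu=0$ for $j>J$, and
\[
|g_J^Tu|\ge(1-\eta^2)^{L/2}\,\gamma^{k-2}\sqrt{d^2+\xi^2},
\]
where $d$ is the number in (\ref{final}).

\pf
For an ordinary link put $\zeta=te^{i\phi}$ and $\tau=(1-\zeta)/(1+\zeta)$. Then
\begin{equation}\label{tau}
|\tau|^2=\frac{1+t^2-2tc}{1+t^2+2tc}\ge\frac{1-c}{1+c}=\gamma^2 .
\end{equation}
Let $a_0=1$, $a_j=\tau_ja_{j-1}$ for $1\le j<J$, and $a_J=0$. Let $j_0$ be the move of Case III. Define $u\in\mathbb C^n$ by the conditions
\begin{align*}
h_j^Tu&=\varepsilon_ja_{j-1}&&\text{for neutral moves }j<J,\\
g_j^Tu&=a_j&&\text{for }j=j_0\text{ and for ordinary links }j,\\
w^Tu&=-i\xi a_{J-1},\\
h_j^Tu&=0&&\text{for }j>J,\\
f_j^Tu&=0&&\text{for }1\le j\le m.
\end{align*}
The vectors on the left form a basis of $\mathbb R^n$. Indeed, the $j_0+1$ vectors from the first $j_0$ moves span the space $\mathcal U$ after move $j_0$, which has dimension $j_0+1$. Each later move contributes one vector, by which $\mathcal U$ is enlarged, and the $f_j$ complete the basis. So $u$ is well defined.

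In a neutral move with $j_0<j<J$, the numbers $\varepsilon_j$ and $\tau_j$ are real. If $g_{j-1}^Tu=a_{j-1}$, then (\ref{neutral}) gives $g_j^Tu=(1-\varepsilon_j^2)a_{j-1}/\tau_j=a_j$. Hence
\begin{equation}\label{amp}
g_j^Tu=a_j\qquad\text{for }j_0\le j<J .
\end{equation}

Let $\Delta_j$ be the matrix that move $j$ adds to $\tilde A$. We claim that, for $j\le J$,
\begin{equation}\label{tele}
\Delta_ju=a_{j-1}g_{j-1}-a_jg_j,\qquad u^H\Delta_ju=|a_{j-1}|^2-|a_j|^2 .
\end{equation}
Write $a=a_{j-1}$, $g=g_{j-1}$ and $g'=g_j$. For a neutral move, $\Delta_ju=\varepsilon_jah_j$ and $u^H\Delta_ju=|\varepsilon_ja|^2$, so (\ref{tele}) follows from (\ref{neutral}). For an ordinary link, (\ref{amp}) gives
\[
\Delta_ju=\frac{(1-\tau)a}{2\zeta}(g-g')+\frac{\zeta(1+\tau)a}{2}(g+g')
=\frac{a(g-g')+\zeta a(g+g')}{1+\zeta}=ag-\tau ag' .
\]
For the final link, $\Delta_J=c^2(gg^T+ww^T)+ics(gw^T+wg^T)$, and thus
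\[
\Delta_Ju=c^2ag-icsaw+s^2ag+icsaw=ag .
\]
For both links, the second identity in (\ref{tele}) follows from the first and (\ref{amp}), because $g$ and $g'$ are real.

All additions after move $J$ annihilate $u$. Summing (\ref{tele}), we obtain $\tilde Au=\tilde b$ and $\|u\|_M^2=\re(u^H\tilde Au)=1$. Finally,
\[
g_J^Tu=w^Tu-d\,g_{J-1}^Tu=-(d+i\xi)a_{J-1}.
\]
There are $k-2$ ordinary links and at most $L$ neutral moves. By (\ref{neutral}) and (\ref{tau}), $|a_{J-1}|\ge(1-\eta^2)^{L/2}\gamma^{k-2}$. \qquad$\Box$

\head{Theorem 2.3}
Let $0<\phi<\pi/2$, $k\ge2$, $\ell\ge0$ and $n\ge2k+\ell+6$. Let $\tilde b$ have linearly independent real and imaginary parts. Then the output $\hat u$ of every $(k,\ell)$-algorithm satisfies
\[
\sup_{\tilde A\in\mathcal C_n(\phi)}\frac{\|u-\hat u\|_M}{\|u\|_M}\ \ge\ \min\Big\{s,\frac1{\sqrt2}\Big\}\,\gamma^{k-2}.
\]

\pf
Take the matrix constructed above and put $e=u-\hat u$. The moves after $J$ are neutral. By repeated use of (\ref{neutral}), a multiple of the last vector $g$ has the form
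\[
\hat g=g_J-\sum_{j>J}\varepsilon_j'h_j,\qquad|\varepsilon_j'|\le\eta .
\]
This vector is orthogonal to the last $\mathcal V$, which contains $\re\hat u$ and $\im\hat u$. Together with Lemma 2.3, this gives $\hat g^Te=\hat g^Tu=g_J^Tu$.

The matrix $M$ is a sum of positive semidefinite terms, among which are $c^2(g_{J-1}g_{J-1}^T+ww^T)$ and the $h_jh_j^T$. Hence $|h_j^Te|\le\|e\|_M$ and, by the Cauchy--Schwarz inequality,
\[
|g_J^Te|=|w^Te-d\,g_{J-1}^Te|\le\frac{\sqrt{1+d^2}}{c}\,\|e\|_M .
\]
Since $\sqrt{1+d^2}/c\ge1$, it follows that $|g_J^Tu|\le(1+L\eta)\sqrt{1+d^2}\,\|e\|_M/c$. Lemma 2.3 now yields
\[
\frac{\|e\|_M}{\|u\|_M}\ge\frac{(1-\eta^2)^{L/2}}{1+L\eta}\,\gamma^{k-2}\sqrt{\frac{s^2+c^2d^2}{1+d^2}} .
\]
The fraction under the root is monotone in $d^2\in[0,1]$, so it lies between $s^2$ and $1/2$. As $L$ does not depend on $\eta$, we may let $\eta\to0$. \qquad$\Box$

\bigskip
For the systems (\ref{sys}) the two bounds meet. When $\mu_{\min}$ and $\mu_{\max}$ are known, the calls of a $(k,\ell)$-algorithm amount to products with $W$ and $T$ and solves with arbitrary SPD matrices $\beta_1W+\beta_2T$.

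\head{Theorem 2.4}
Fix $0\le\mu_{\min}<\mu_{\max}$, and let $\phi$ and $\omega^*$ be as in (\ref{phi}) and Theorem 2.1. Let $k\ge2$ and $k-1\le\ell\le n-2k-6$, and let $\re b$ and $\im b$ be linearly independent. Then
\[
\min_{(k,\ell)\text{-algorithms}}\ \sup_{W,T}\ \frac{\|u-\hat u\|_{\omega^*W+T}}{\|u\|_{\omega^*W+T}}
=\sin\phi\,\tan^{k-2}\frac\phi2 .
\]
The supremum is over all SPD matrices $W$ and symmetric positive semidefinite matrices $T$ of order $n$ for which $W^{-1}T$ has extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$. The EPGSOR method attains the minimum.

\pf
By Remark 2.1, the supremum is taken over $\mathcal C_n(\phi)$, and $s<1/\sqrt2$. The matrix $M$ is a positive multiple of $\omega^*W+T$. Multiplication by $e^{-i\psi}$ preserves the linear independence of the real and imaginary parts of $b$. Since EPGSOR is a $(k,k-1)$-algorithm, the assertion follows from Theorems 2.2 and 2.3. \qquad$\Box$

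\bigskip
If no eigenvalue estimates are at hand, one can take $\psi=\phi=\pi/4$. Then $M=(W+T)/\sqrt2$, $N=(T-W)/\sqrt2$, $c=1/\sqrt2$ and $\alpha^*=2\sqrt2-2$. This choice is optimal too, in the following sense.

\head{Corollary 2.1}
Let $W$ and $T$ be symmetric positive semidefinite with $W+T$ SPD. For $k\ge2$, the EPGSOR method with $\psi=\phi=\pi/4$ satisfies
\[
\|u-\hat u_k\|_{W+T}\le\frac{(\sqrt2-1)^{k-2}}{\sqrt2}\,\|u\|_{W+T}.
\]
Let $n\ge2k+\ell+6$, and let $\re b$ and $\im b$ be linearly independent. Then no deterministic algorithm with $\ell$ products and $k$ solves with matrices $\beta_1W+\beta_2T$, $\beta_1,\beta_2\ge0$, achieves a smaller constant for all SPD pairs $W,T$.

\pf
The matrices $M+N$ and $M-N$ are positive semidefinite, so Theorem 2.2 applies with $\xi=1$. For the second part, take $0<\mu_{\min}=1/\mu_{\max}<1$. Then $T$ is SPD and $\psi=\pi/4$. Apply Theorem 2.3 and let $\mu_{\max}\to\infty$, so that $\phi\to\pi/4$. \qquad$\Box$

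\head{Remark 2.2}
Consider a deterministic iteration with two solves and a bounded number of products per step. By Theorem 2.3, it cannot satisfy $\|u-u^{(m)}\|_M\le K\varrho^m\|u\|_M$ on all the classes $\mathcal C_n(\phi)$ with $\varrho<\gamma^2$ and with $K$ independent of $m$, $n$ and the data. This explains why the number $0.172$ recurs in the literature. Faster convergence for particular spectra, as in \cite{AGSOR}, is not excluded.

\head{Remark 2.3}
Theorems 2.2 and 2.3 allow $\pi/4<\phi<\pi/2$. They therefore cover indefinite $W$ or $T$, provided that some real combination of the two is SPD. In this range, the upper and lower bounds differ by a factor less than $\sqrt2$.

\section{EXAMPLES}

We compare the optimal value $E_k=s\gamma^{k-2}$ with earlier methods that use $k$ solves and a zero initial guess. The comparisons are analytic; we report no new computer experiments. In Examples 3.1--3.3 the error is the relative error in the $M$-norm, maximized over $\tilde b$, for $\tilde A\in\mathcal C_n(\phi)$. As in Theorem 2.2, it suffices to consider $M=1$ and $N=\lambda$.

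\head{Example 3.1 \textup{(optimal PGSOR)}}
At $\lambda=\xi$, the iteration matrix is
\[
\begin{bmatrix}\gamma^2&2\gamma\\-2\gamma^3&-3\gamma^2\end{bmatrix}=-\gamma^2(I+Z),\qquad
Z=\begin{bmatrix}-2&-2/\gamma\\2\gamma&2\end{bmatrix}.
\]
Here $Z^2=0$ and $\|Z\|_2=4/s$. This is the familiar Jordan block of optimal SOR; see \cite{EL}. The Schur form shows that $\|I+mZ\|_2>4m/s$. After $k=2m$ solves the error thus exceeds
\[
\frac{2k}{s}\gamma^k=\frac k2(1+\gamma^2)^2E_k .
\]

\head{Example 3.2 \textup{(Chebyshev iteration for the Schur complement)}}
Apply $m$ Chebyshev steps for the interval $[1,1+\xi^2]$ to $(1+\lambda^2)y=q-\lambda p$, and put $x=p+\lambda y$. This takes $k=2m+1$ solves. The error in $x$ is $\lambda$ times the error in $y$. The worst case occurs at $\lambda=\xi$, and the error is
\[
\frac{2\gamma^{k-1}}{c(1+\gamma^{2k-2})}=\frac{1+\gamma^2}{c(1+\gamma^{2k-2})}\,E_k .
\]
For $\phi=\pi/4$ and $k\geq3$, this is more than $1.6E_k$.

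\head{Example 3.3 \textup{(Freund--Ruscheweyh polynomials)}}
By \cite{FR}, the minimum of $\max_{|\lambda|\le\xi}|r(\lambda)|$ over complex polynomials of degree at most $m\ge1$ with $r(i)=1$ is $s\gamma^{m-1}$. Applying such a residual polynomial directly to $\tilde b$ costs $2m$ solves. It is cheaper to spend one solve on the starting vector $M^{-1}p$. Its residual $i(q-\lambda p)$ is purely imaginary and has modulus at most $|\tilde b|/c$. The remaining solves then allow $m=k-1$, which gives the bound $\xi\gamma^{k-2}=E_k/c$. The starting values (\ref{start}) remove the factor $1/c$.

\head{Example 3.4 \textup{(test problems of \cite{PGSOR})}}
In the first, second and fourth test problems of \cite{PGSOR}, the matrices $W$ and $T$ commute. Theorem 2.2 therefore bounds the Euclidean relative residual, for which the tolerance $10^{-6}$ is used there. Table~\ref{tab} refers to the $256\times256$ grid. Its last column is the least $k$ with $E_k<10^{-6}$, evaluated from the published $\alpha^*=1-\gamma^2$.

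\begin{table}[h]
\centering
\caption{Numbers of solves for a relative residual below $10^{-6}$.}\label{tab}
\begin{tabular}{cccc}
\hline
Problem&$\alpha^*$&PGSOR, observed in \cite{PGSOR}&EPGSOR, guaranteed\\
&&for one $b$&for every $b$\\
\hline
1&0.983&10&9\\
2&0.895&16&14\\
4&0.969&10&10\\
\hline
\end{tabular}
\end{table}

\section{CONCLUDING REMARKS}

Changing three half-steps of PGSOR removes the factor of order $k$ from its worst-case error at no additional cost in solves. For the systems (\ref{sys}) in large dimension, with $\re b$ and $\im b$ linearly independent, the resulting method has the smallest worst-case energy-norm error among all deterministic algorithms based on products and real SPD solves with combinations of $W$ and $T$. In this sense one Cholesky factorization is as good as any number of them, and Krylov acceleration gains nothing in the worst case.

The analysis assumes exact arithmetic and exact solves, and the lower bound places no restriction on the condition number of $M$. It does not cover randomized algorithms, indefinite solves, or solves with other matrices such as $\alpha I+W$. For $\phi>\pi/4$ we have determined the minimax error only within a factor $\sqrt2$.

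\end{document}
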